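# Exact Tabulation of Binary Data with a Price per Group, and the Cost of Exclusiveness

Claude

*Autonomous unpublished manuscript*

**Abstract** To sort a vegetation table is to group its samples (relevés) and its taxa, and to decide how many groups there should be. We study the minimization of the mean impurity of the blocks of a 0/1 table plus a fixed positive price for each group. For the within-block sum of squares, i.e., least-squares biclustering, we prove that a global optimum of every table can be found in deterministic polynomial time. Among smooth, strongly concave impurity functions, a list containing all optima can be produced in polynomial time if and only if the function has finite slope at densities 0 and 1. An infinite slope at 0 is an unbounded reward for exclusiveness. For the entropy criterion on a table with $N$ cells, time $N^{O(\log^6 N)}$ suffices, while for prices below 1/36 the Exponential Time Hypothesis excludes time $N^{o(\log N)}$. For such prices, maximizing the total differential value is NP-hard.

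## 1 Introduction

In the tabulation of Mueller-Dombois and Ellenberg (1974), the rows and columns of a vegetation table are rearranged until dense and sparse blocks emerge. The number of groups is part of the answer. A natural way to automate this is to measure the sharpness of the blocks and optimize that measure. Hartigan (1972) used sums of squares, and Podani and Feoli (1991) considered sums of squares, entropy and chi-squared. In statistics, the first two criteria define the least-squares and profile likelihood estimators of block models (Gao et al., 2016; Flynn and Perry, 2020). The number of partitions is usually regarded as the obstacle to direct optimization (Peet and Roberts, 2013).

Cerdeira and Monteiro-Henriques (2026) took up direct optimization for the total differential value (TDV) of Monteiro-Henriques (2025), which rewards taxa that are completely absent from some groups. They showed that the problem is NP-hard, and gave exact models for two groups and heuristics for more. They also argued that valuing exclusiveness contributes to an unavoidable computational cost. NP-hardness alone does not isolate that cost, because ordinary sum-of-squares clustering is NP-hard too (Aloise et al., 2009). Two questions remain. Can a standard criterion be optimized exactly and in polynomial time, together with the number of groups? If so, does a reward for exclusiveness destroy this possibility?

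The guarantees known for biclustering arbitrary tables are approximations (Anagnostopoulos et al., 2012; Wulff et al., 2013). Exact polynomial algorithms for $k$-means are available under restrictions on the data, such as fixed dimension (Inaba et al., 1994) or stability under perturbations (Dutta et al., 2017). We place no restriction on the table. Instead we charge a fixed price for each group, as Kulis and Jordan (2012) do for $k$-means. In this setting the answer to both questions is yes.

Let $A=[a_{ij}]$ be an $m\times n$ matrix, with $a_{ij}=1$ if taxon $i$ occurs in relevé $j$ and $a_{ij}=0$ otherwise, and let $N=mn\ge2$. A *tabulation* $S$ is a partition of the rows into nonempty groups $R_1,\dots,R_L$, of sizes $m_h$, and of the columns into nonempty groups $G_1,\dots,G_M$, of sizes $n_k$. The *density* $\theta_{hk}$ is the mean of $A$ on the block $R_h\times G_k$.

Borrowing a term from decision trees, we call $\psi:[0,1]\to\mathbb R$ an *impurity function* if it has two properties.

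I1) It is continuous, and $\psi(0)=\psi(1)=0$.

I2) It is twice continuously differentiable on $(0,1)$, and $\psi''\le-2$.

The constant 2 only fixes the scale. These properties imply $\psi(\theta)\ge\theta(1-\theta)$. The impurity of $S$ is

$$I(S)=\sum_{h=1}^L\sum_{k=1}^M m_hn_k\,\psi(\theta_{hk}).$$

For $\psi(\theta)=\theta(1-\theta)$ this is the within-block *sum of squares*. For $\psi(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)$ it is the *entropy criterion*, the negative profile log-likelihood of the Bernoulli block model.

Given a rational price $\lambda>0$, we call a tabulation *optimal* if it minimizes

$$\frac{I(S)}{N}+\lambda(L+M) \tag{1}$$

over all $L$, all $M$ and all partitions. Both $\psi$ and $\lambda$ are fixed, and constants may depend on them. The price bounds the number of groups, but leaves exponentially many tabulations.

The complexity of the problem is governed by

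$$\Lambda_\psi(N)=N\max\{\psi(1/N),\ \psi(1-1/N)\}.$$

This is the larger of the costs of one presence in an otherwise empty block of $N$ cells and of one absence in an otherwise full block. It is bounded exactly when $\psi$ has finite slope at 0 and at 1. It is less than 1 for the sum of squares, and of order $\log N$ for the entropy.

**Theorem 1** *Fix an impurity function $\psi$ and a price $\lambda>0$. Given any 0/1 matrix and an integer $\Lambda\ge\Lambda_\psi(N)$, a deterministic algorithm produces, in time $N^{O(\Lambda^6)}$, a list that contains every optimal tabulation. In particular, all optimal tabulations can be found in polynomial time for the sum of squares, and in time $N^{O(\log^6N)}$ for the entropy criterion.*

The condition of finite slope is also necessary for polynomial time. Recall that the Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\varepsilon v})$.

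**Theorem 2** *Fix an impurity function $\psi$ with $\Lambda_\psi$ unbounded, and a price $0<\lambda<1/36$.*

*a) The number of optimal tabulations is not bounded by any polynomial in $N$. Under ETH, no polynomial-time algorithm produces a list that always contains even one of them.*

*b) For the entropy criterion, under ETH, no algorithm finds an optimal tabulation in time $N^{o(\log N)}$.*

*c) If $\psi(\theta)\ge\theta^{1-\varepsilon}$ for some $\varepsilon>0$ and all small $\theta$, as for $\psi(\theta)=\sqrt{\theta(1-\theta)}$, then finding an optimal tabulation is NP-hard.*

TDV groups only the relevés, so it is not one of these criteria. It rewards exclusiveness in an extreme form, since one presence can cancel the whole value of a taxon, and a price does not make it tractable.

**Proposition 3** *For every fixed price $0<\lambda<1/36$, maximizing $\mathrm{TDV}-\lambda M$ over all partitions of the relevés into any number $M\ge2$ of groups is NP-hard.*

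The proof of Theorem 1 has two parts. First, optimality itself limits the number of rows and columns that are nearly indifferent between two groups, because moving many of them together would improve the criterion. The closest earlier statement we know is Proposition 4 of Levrard (2018), which bounds the mass near the cell boundaries of an optimal $k$-means quantizer.

Second, this limit lets us halve the number of misplaced rows and columns by trying a number of alternatives that depends on $\Lambda$ but not otherwise on the table. Here we use the separation of clear from nearly tied variables of Karpinski and Schudy (2009), and enumeration over a low-rank approximation in the manner of Frieze and Kannan (1999). Those authors obtain approximation schemes. In our setting the step can be repeated until no error remains.

Sections 2 and 3 present these two parts. Section 4 proves Theorem 1 and gives versions for prescribed numbers of groups and for chi-squared, each under an additional condition. Section 5 discusses the scope of the results. Theorem 2 and Proposition 3 are proved in the Appendix.

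## 2 An exchange inequality

Every density belongs to the set $\Theta$ of fractions in $[0,1]$ with denominator at most $N$. Let $\Lambda\ge\Lambda_\psi(N)$ be an integer. Concavity gives $\psi(y)\le\Lambda\min\{y,1-y\}$ for $y\in\Theta$, and $|\psi'(\theta)|\le\Lambda$ for $\theta\in\Theta\cap(0,1)$. For $\theta\in\Theta$ define the affine function

$$\ell_\theta(y)=\begin{cases}\psi(\theta)+\psi'(\theta)(y-\theta)&\text{if }0<\theta<1,\\ (\Lambda+1)\,y&\text{if }\theta=0,\\ (\Lambda+1)(1-y)&\text{if }\theta=1.\end{cases}$$

Then $|\ell_\theta|\le3\Lambda$ on $[0,1]$. By I2 in the first case, and by the bound on $\psi(y)$ in the other two,

$$\ell_\theta(\theta)=\psi(\theta),\qquad \ell_\theta(y)\ge\psi(y)+(y-\theta)^2\qquad(\theta,y\in\Theta). \tag{2}$$

Given a tabulation, let the *cost* of column $j$ in group $k$ be

$$f_k(j)=\sum_{h}\sum_{i\in R_h}\ell_{\theta_{hk}}(a_{ij}).$$

Costs of rows are defined symmetrically, and everything in this section also holds for rows.

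**Lemma 4** *Let $S$ minimize $I$ among the tabulations with $L$ row groups and $M$ column groups. For $k\ne l$ and any set $T\subseteq G_k$ of $t\ge1$ columns,*

$$\sum_{j\in T}\big(f_l(j)-f_k(j)\big)\ \ge\ \frac{t^2}{n_k+n_l}\sum_hm_h(\theta_{hk}-\theta_{hl})^2 .$$

*Proof.* Move $T$ to $G_l$, and mark the resulting tabulation, sizes and densities with primes. If $G_k$ becomes empty, put $\theta'_{hk}=\theta_{hk}$. We have $I(S')\ge I(S)$. This follows from minimality if $T\ne G_k$, and from concavity if $T=G_k$.

The functions $\ell_\theta$ are affine, so (2) gives

$$I(S)+\sum_{j\in T}\big(f_l(j)-f_k(j)\big)=\sum_{h,g}m_hn'_g\,\ell_{\theta_{hg}}(\theta'_{hg})\ \ge\ I(S')+\sum_{h,g}m_hn'_g(\theta'_{hg}-\theta_{hg})^2 .$$

The move preserves the number of presences in $R_h\times(G_k\cup G_l)$. Hence

$$n'_k(\theta'_{hk}-\theta_{hk})+n'_l(\theta'_{hl}-\theta_{hl})=t(\theta_{hk}-\theta_{hl}),$$

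and the Cauchy–Schwarz inequality yields

$$n'_k(\theta'_{hk}-\theta_{hk})^2+n'_l(\theta'_{hl}-\theta_{hl})^2\ge\frac{t^2(\theta_{hk}-\theta_{hl})^2}{n_k+n_l}.$$

Multiply by $m_h$ and sum over $h$. □

We call a tabulation *$\gamma$-separated* if, for all $k\ne l$ and all $h\ne g$, respectively,

$$\sum_{h'}m_{h'}(\theta_{h'k}-\theta_{h'l})^2\ge\gamma m,\qquad \sum_{k'}n_{k'}(\theta_{hk'}-\theta_{gk'})^2\ge\gamma n .$$

This concerns only the mean profiles of the groups. Individual relevés may be intermediate between groups. If the tabulation in Lemma 4 is $\gamma$-separated, with $\gamma>0$, then taking $T$ to be the set below gives

$$\big|\{j\in G_k:\ f_l(j)-f_k(j)\le\tau\}\big|\le\frac{\tau n}{\gamma m}\qquad\text{for every }\tau\ge0. \tag{3}$$

## 3 A successive halving procedure

Let $V$ be a set of at least two *items*, each with at most $q$ possible labels. For items $v,w$ and respective labels $k,h$, let $B(v,k;w,h)\in[-1,1]$ be a given rational number. Under a labelling $\pi$, the *score* of label $k$ at $v$ is

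$$F_k(v,\pi)=\sum_{w\in V}B(v,k;w,\pi(w)).$$

The *gap* of $v$ is $\min_{k\ne\pi(v)}F_k(v,\pi)-F_{\pi(v)}(v,\pi)$, and is infinite if $v$ has only one label. A labelling is *$C$-steep* if, for every $\tau\ge0$, at most $C\tau$ items have gap at most $\tau$. In particular, every gap of a $C$-steep labelling is at least $1/C$. The *distance* between two labellings is the number of items at which they differ.

**Proposition 5** *For fixed $q$ and any integer $C\ge2$, a list containing all $C$-steep labellings can be computed deterministically in time $|V|^{O(C^6)}$, times a polynomial in the input length.*

The procedure starts from an arbitrary labelling, with $d=|V|$. It replaces every current labelling by the list of the next lemma, and then halves $d$. Every $C$-steep labelling remains within distance $d$ of some current labelling. After $\lfloor\log_2|V|\rfloor+1$ rounds we have $d<1$, and the proposition follows.

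**Lemma 6** *Given a labelling $\pi$ and $d>0$, one can compute a list of $2^{O(C^6)}$ labellings, in polynomial time per labelling, such that every $C$-steep labelling within distance $d$ of $\pi$ is within distance $d/2$ of a member of the list.*

*Proof.* Let $\pi^*$ be such a labelling. Corresponding scores under $\pi$ and $\pi^*$ differ by at most $2d$. Let $U$ be the set of items whose two smallest scores under $\pi$ differ by at most $4d$, and put $u=|U|$.

Outside $U$, the label of smallest score under $\pi$ also has the smallest score under $\pi^*$. Thus $\pi^*$ is known outside $U$. Every item of $U$ has gap at most $8d$ under $\pi^*$, so

$$u\le8Cd. \tag{4}$$

If $u=0$ we are done. Otherwise let $B_U$ be the matrix with entries $B(v,k;w,h)$, for $v,w\in U$, whose rows and columns are indexed by item–label pairs. Its Frobenius norm is at most $qu$. Let $z$ be the incidence vector of the pairs $(w,\pi^*(w))$, $w\in U$, so that $\|z\|=\sqrt u$. On $U$, the scores under $\pi^*$ are the known contribution of $V\setminus U$ plus the vector $y^*=B_Uz$. Note that $\|y^*\|\le qu^{3/2}$.

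Define $\eta>0$ by $\eta^2=2^{-17}C^{-5}$, and put $s=\lceil9q^2/\eta^2\rceil$. Let $E$ be spanned by the first $s$ left singular vectors of $B_U$, or by all of them if there are fewer. Every remaining singular value is at most $qu/\sqrt s$. So $y^*$ lies within $\eta u^{3/2}/3$ of $E$.

Take a cubic grid in $E$, of mesh $\eta u^{3/2}/(3\sqrt s)$, covering the ball of radius $qu^{3/2}$. It has $(O(s))^s=2^{O(C^6)}$ points, and one of them, $y$, satisfies

$$\|y-y^*\|\le\eta u^{3/2}. \tag{5}$$

The projection and the grid account for only half of this bound. The remaining slack allows the singular value decomposition and the grid to be computed with polynomial bit precision.

For each grid point, use it in place of $y^*$ and give every item of $U$ its label of smallest estimated score. These labellings form the list, which does not depend on $\pi^*$.

Consider the point $y$ in (5), and let $\tau=d/(4C)$. An item receives a wrong label only if its gap is at most $\tau$, or if one of its estimated scores is in error by more than $\tau/2$. By steepness, (4) and (5), the number of such items is at most

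$$C\tau+\frac{4\eta^2u^3}{\tau^2}\le\frac d4+2^{15}C^5\eta^2d=\frac d2 .\qquad\square$$

## 4 An exact algorithm for tabulation

### 4.1 Case $L$ and $M$ fixed

**Proposition 7** *Fix $L$, $M$ and $\gamma>0$. Given a 0/1 matrix and an integer $\Lambda\ge\Lambda_\psi(N)$, one can compute in time $N^{O(\Lambda^6)}$ a list containing every tabulation that minimizes $I$ among all those with $L$ row groups and $M$ column groups, and is $\gamma$-separated.*

*Proof.* Let $S$ be such a tabulation, and let $q=\max\{L,M\}$. Take as items $n$ copies of each row and $m$ copies of each column, so that $|V|=2N$. The labels are the indices of the groups, and $S$ determines a labelling $\pi^*$.

Put $b_{hk}=\ell_{\theta_{hk}}/(3\Lambda)$. If $v$ is a copy of row $i$ and $w$ is a copy of column $j$, set

$$B(v,h;w,k)=B(w,k;v,h)=(1-a_{ij})\,b_{hk}(0)+a_{ij}\,b_{hk}(1).$$

Set all other values of $B$ to zero. Under $\pi^*$, the score of label $k$ at a copy of column $j$ is $nf_k(j)/(3\Lambda)$.

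By (3), summed over the pairs $k\ne l$, at most $3q^2\Lambda\tau/(\gamma m)$ columns have copies with gap at most $\tau$. These account for at most $3q^2\Lambda\tau/\gamma$ items, and the same bound holds for rows. Therefore $\pi^*$ is $C$-steep, with $C=\lceil6q^2\Lambda/\gamma\rceil$.

The array $B$ depends on $S$ only through the $2LM$ numbers $b_{hk}(0),b_{hk}(1)\in[-1,1]$. Round these to multiples of $1/(8CN)$. Each score changes by at most $1/(4C)$, and each gap by at most $1/(2C)$. Since every gap was at least $1/C$, the labelling $\pi^*$ is $2C$-steep for the rounded array.

There are at most $(16CN+1)^{2LM}$ rounded arrays. Apply Proposition 5 to each, and retain the labellings that describe tabulations. □

The algorithm never evaluates $\psi$. One list therefore serves all impurity functions with $\Lambda_\psi(N)\le\Lambda$.

### 4.2 Case $L$ and $M$ free

With a price per group, separation holds automatically.

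*Proof of Theorem 1.* Let $S$ minimize (1). Then $S$ minimizes $I$ for its own $L$ and $M$. Comparison with the tabulation having a single block gives $L+M\le2+(\max\psi)/\lambda$.

By uniform continuity there is a constant $K>0$ such that

$$|\psi(y)-\psi(y')|\le\lambda/2+K(y-y')^2\qquad(y,y'\in[0,1]).$$

Merging $G_k$ and $G_l$ saves the price $\lambda$, so it must increase $I/N$ by at least $\lambda$. The density of each merged block lies between $\theta_{hk}$ and $\theta_{hl}$. Consequently

$$\lambda\le\frac\lambda2+K\sum_h\frac{m_h}{m}(\theta_{hk}-\theta_{hl})^2 .$$

The same argument applies to rows, so $S$ is $\lambda/(2K)$-separated. Apply Proposition 7 to each of the boundedly many pairs $(L,M)$.

It remains to select the optima from the list for the two named criteria. For the sum of squares, take $\Lambda=1$ and compare the rational values of (1). For the entropy, take $\Lambda=O(\log N)$. Here $2^{I(S)}$ is a rational number with $O(N\log N)$ bits, and $\lambda$ is a fixed rational, so values of (1) can be compared exactly in polynomial time. □

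### 4.3 Quantitative tables and chi-squared

For $\psi(\theta)=\theta(1-\theta)$ we may use the tangent as $\ell_\theta$ at every $\theta\in[0,1]$, and (2) then holds on the whole interval. The proofs above therefore apply, with $\Lambda=1$, to any rational matrix with entries in $[0,1]$. For such a matrix, $I$ differs from the within-block sum of squares by a constant.

This also covers chi-squared. Let the 0/1 matrix $A$ have positive row totals $\alpha_i$, positive column totals $\beta_j$ and grand total $t$. Let $t_{hk}$ be the block totals of $S$, with margins $t_{h\cdot}$ and $t_{\cdot k}$. Then

$$\frac{\chi^2(S)}{t}=\sum_{h,k}\frac{t_{hk}^2}{t_{h\cdot}\,t_{\cdot k}}-1 .$$

**Corollary 8** *Fix rationals $\lambda,\rho>0$. For tables in which $\alpha_i\beta_j\ge t/\rho$ whenever $a_{ij}=1$, the criterion $\chi^2(S)/t-\lambda(L+M)$ can be maximized in polynomial time.*

*Proof.* Replace $a_{ij}$ by $a_{ij}t/(\rho\alpha_i\beta_j)\in[0,1]$. Then repeat row $i$ exactly $\alpha_i$ times and column $j$ exactly $\beta_j$ times. For tabulations of this $t\times t$ matrix that keep copies together, $I/t^2$ equals a constant minus $\chi^2/(\rho^2t)$.

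Minimize (1) for this matrix with price $\lambda/\rho^2$. By (3) with $\tau=0$, every row and column of an optimum lies in its unique group of least cost. So the optimum does keep copies together. □

## 5 Concluding remarks

Once each group carries a fixed price, the number of partitions does not prevent exact optimization in polynomial time. Within the family I1–I2, the decisive feature is the cost of the first exception in an empty or full block. A bounded cost gives a polynomial list of candidates. For prices below 1/36, the logarithmic cost of the entropy criterion gives quasi-polynomial complexity under ETH, and the square-root impurity gives an NP-hard problem. This supplies a precise form of the view of Cerdeira and Monteiro-Henriques (2026) that exclusiveness has a computational cost of its own.

The exponents are very large and depend on $\lambda$, so the algorithm is not proposed as a replacement for existing software. A fixed $\lambda$ also requires each additional group to remove an amount of impurity proportional to $N$. Prices that vanish as the table grows, as in information criteria, are outside the scope of Theorem 1. So are impurities that are not strongly concave, such as $\min\{\theta,1-\theta\}$. For the entropy criterion, the correct exponent between $\log N$ and $\log^6N$ remains open.

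## 6 Appendix

### 6.1 Computational complexity when the slope is infinite

Exchanging zeros and ones if necessary, assume that $\psi(\theta)/\theta\to\infty$ as $\theta\to0$.

We reduce from monotone not-all-equal 3-SAT. An instance has variables $x=0,\dots,v-1$ and $c$ triples of variables. A *solution* gives each variable a sign $\sigma_x=\pm1$ so that no triple has three equal signs. By adding unused variables we may assume $c\le v$. The problem is NP-complete (Schaefer, 1978). Under ETH it has no $O(2^{\varepsilon v})$ algorithm for some $\varepsilon>0$, by the sparsification lemma (Impagliazzo et al., 2001) and the standard reductions of linear size.

Our pattern of empty blocks encodes list homomorphism to a cycle of length six, a known NP-complete problem (Feder et al., 1999). To keep the table small, we represent the variables at geometrically increasing sizes, with $r$ variables at each size.

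Given an integer $r\ge1$, put

$$w_x=(c+1)^2\,2^{\lfloor x/r\rfloor},\qquad W=\sum_xw_x,\qquad D=6W+c .$$

Let $\delta$ be the reciprocal of a large integer, depending only on $\psi$ and $\lambda$, and let $p=1-\delta$. Let $\nu\ge\max\{D^3,\nu_0\}$ be a multiple of $1/\delta$, where $\nu_0$ is a large constant chosen after $\delta$.

Below, $o(1)$ denotes a quantity that these choices of $\delta$ and $\nu_0$ make arbitrarily small, uniformly over the instances and over $r$. Constants in $O(\cdot)$ in the three lemmas depend only on $\psi$ and $\delta$.

A *line* is a row or a column. The table has the following lines and presences, with indices $a,b$ taken modulo 3. All other entries are zero.

- The *core* consists of sets $P_a$ of $\nu$ rows and sets $Q_a$ of $\nu$ columns. For $a\ne b$, the submatrix $P_a\times Q_b$ is a circulant with $p\nu$ presences in every line.
- Each variable $x$ has six *bundles*: sets $P^x_a$ of $w_x$ rows and sets $Q^x_a$ of $w_x$ columns. All entries of $P^x_a\times Q_a$ and $P_a\times Q^x_a$ are presences, as are all entries of $P^x_a\times Q^x_b$ for $a\ne b$.
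- Each triple $(x_0,x_1,x_2)$ has one row, present in all columns of $Q^{x_0}_0\cup Q^{x_1}_1\cup Q^{x_2}_2$.

There are $D$ lines outside the core, and $N=(9+o(1))\nu^2$.

Given signs $\sigma$, the *standard arrangement* puts $P_a$ and $Q_a$ in the groups numbered $a$, and $P^x_a$ and $Q^x_a$ in the groups numbered $a+\sigma_x$. It omits the rows of the triples. Its three diagonal blocks are empty. Each of the other six has $(\nu+W)^2$ cells and density

$$\bar\theta=\frac{p\nu^2+\nu W+\sum_xw_x^2}{(\nu+W)^2}=p+O(D/\nu),$$

whatever the signs.

The three bundles met by the row of a triple occupy all three groups exactly when the three signs are equal. Thus, if $\sigma$ is a solution, the rows of the triples can be added while keeping the diagonal blocks empty. Call the resulting tabulation $S^\circ$. It satisfies

$$I(S^\circ)=6\nu^2\psi(p)+O(D\nu). \tag{6}$$

Suppose that a solution exists, and let $S$ be any optimal tabulation. We will establish three facts.

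i) $S$ has $L=M=3$, with groups that can be numbered to agree with nearly all of the core. If $u$ core lines are misplaced, the number $e$ of presences in diagonal blocks, which we call *strays*, is at least $u\nu/2$.

ii) There are signs $\sigma$ such that $\sum_xw_xd_x\le54e$, where $d_x$ counts the lines in the bundles of $x$ that $S$ places differently from the standard arrangement.

iii) There is a constant $K_0$, depending only on $\psi$ and $\lambda$, such that $e<(c+1)^2/54$ whenever

$$\sqrt\nu\,\psi(1/\sqrt\nu)\ge K_0r. \tag{7}$$

*Proof of Theorem 2.* Assume (7). By ii) and iii), every $d_x$ is zero. A triple with equal signs would produce at least $(c+1)^2$ strays, so $\sigma$ is a solution. Thus, whenever a solution exists, one can be read from any optimal tabulation by trying the possible numberings of its groups. Proposed solutions can be checked, so a list containing an optimal tabulation decides the instance.

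a) For fixed $r$, condition (7) holds for all large $\nu$. For large $v$ we may therefore take $\nu=O(D^3)$, which gives $N\le v^{O(1)}2^{6v/r}$. An algorithm with running time $N^{O(1)}$ would decide the instance in time $v^{O(1)}2^{O(v/r)}$. For large $r$ this contradicts ETH.

Now take $c=0$. Then $e=u=0$, so every optimum is a standard arrangement. All $2^v$ standard arrangements have the same value, so all are optimal. Since $r$ is arbitrary, no polynomial in $N$ bounds their number.

b) For the entropy, the left side of (7) is at least $\frac12\log_2\nu$. Take $r=\lceil\sqrt v\rceil$ and an admissible $\nu=2^{\Theta(\sqrt v)}$. Then $N^{o(\log N)}=2^{o(v)}$.

c) The left side of (7) is at least $\nu^{\varepsilon/2}$ for large $\nu$. With $r=v$, both $D$ and an admissible $\nu$ are polynomial in $v$. □

The next three lemmas prove i), ii) and iii).

**Lemma 9** *The tabulation $S$ has $L=M=3$. For a suitable numbering of its groups, $u=o(\nu)$, $e\ge u\nu/2$, and each diagonal block has density at most $1/\sqrt\nu$.*

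*Proof.* By (6), the value of (1) at $S^\circ$ is $6\lambda+o(1)$. Let $\hat A$ be obtained from $A$ by replacing each entry by the density of its block in $S$. This matrix has rank at most $\min\{L,M\}$. Since $\psi(\theta)\ge\theta(1-\theta)$, we have $I(S)\ge\|A-\hat A\|_F^2$.

Let $A^0$ be the matrix on the core that equals 0 on each $P_a\times Q_a$ and 1 elsewhere. It differs from the core of $A$ in $6\delta\nu^2$ entries, and its nonzero singular values are $2\nu,\nu,\nu$. If $\min\{L,M\}\le2$, it follows that $I(S)\ge(1-o(1))\nu^2$. The value of (1) is then at least $1/9+2\lambda-o(1)$, which is too large because $\lambda<1/36$. If $L+M\ge7$, the price alone is too large. Hence $L=M=3$ and $I(S)\le I(S^\circ)=o(\nu^2)$.

On the core we now have $\|A^0-\hat A\|_F^2=o(\nu^2)$. So all but $o(\nu)$ rows of $A^0$ are at distance less than $\sqrt{\nu/2}$ from the corresponding rows of $\hat A$. Rows of $A^0$ from different sets $P_a$ are at distance $\sqrt{2\nu}$, so two such nonexceptional rows cannot share a group. We can therefore number the row groups so that group $a$ contains all but $o(\nu)$ rows of $P_a$. Doing the same for columns gives $u=o(\nu)$. All groups have size $(1+o(1))\nu$, and the diagonal blocks have density $o(1)$.

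Each misplaced core line forms at least $p\nu-u\ge\nu/2$ strays with correctly placed core lines. Hence $e\ge u\nu/2$.

As a function of its numbers of zeros and ones, the impurity of a block is nonnegative, concave and homogeneous of degree one. It is therefore nondecreasing in both. For $a\ne b$, block $(a,b)$ retains at least a fraction $1-u/\nu$ of the zeros, and of the ones, of $P_a\times Q_b$. The diagonal blocks contribute at least $e/2$. Choosing $\delta$ so that $\psi(p)\le1/48$, we obtain

$$I(S)\ge6(1-u/\nu)\nu^2\psi(p)+e/2\ge6\nu^2\psi(p)+e/4 .$$

Comparison with (6) gives $e=O(D\nu)$. The diagonal densities are thus $O(D/\nu)=O(\nu^{-2/3})$, and so at most $1/\sqrt\nu$ when $\nu_0$ is large. □

**Lemma 10** *There are signs $\sigma$ for which $\sum_xw_xd_x\le54e$ and $\big(\sum_xd_x\big)^2\le1296\,re$.*

*Proof.* Fix $x$, and write $w=w_x$. For each of its bundles choose a *main group* that contains at least $w/3$ of its lines.

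Suppose first that $P^x_a$ or $Q^x_a$ has main group $a$, or that $P^x_a$ and $Q^x_b$ have main groups with the same number for some $a\ne b$. This produces at least $w^2/9$ strays. Choose $\sigma_x$ arbitrarily. Since $d_x\le6w$, we have found at least $wd_x/54$ strays.

Otherwise write the main groups of $P^x_a$ and $Q^x_a$ as $a+s_a$ and $a+s'_a$, with $s_a,s'_a=\pm1$. Avoiding equal main groups forces the implications

$$s_a=1\ \Rightarrow\ s'_{a+2}=1,\qquad s'_a=1\ \Rightarrow\ s_{a+2}=1 .$$

These form a cycle through all six bundles, so the six signs have a common value $\sigma_x$. A line outside the main group of its bundle then meets the main part of another bundle of $x$ in at least $w/3$ strays. This gives at least $wd_x/3$ distinct strays.

The strays counted for different variables are distinct, which proves the first inequality. For the second, note that $\sum_{y\le x}d_y\le6\sum_{y\le x}w_y\le12rw_x$. Therefore

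$$\Big(\sum_xd_x\Big)^2\le2\sum_xd_x\sum_{y\le x}d_y\le24r\sum_xw_xd_x\le1296\,re.\qquad\square$$

**Lemma 11** *If (7) holds with a sufficiently large constant $K_0$, then $e<(c+1)^2/54$.*

*Proof.* Take the signs of Lemma 10. The tabulation $S$ arises from their standard arrangement by moving or adding $z=u+\sum_xd_x+c=o(\nu)$ lines. Since $u^2\le u\nu\le2e$, Lemma 10 gives $z^2=O(re+c^2)$.

Every group has size $\nu+W+O(z)$, and every off-diagonal density is $\bar\theta+O(z/\nu)$. The off-diagonal blocks have total area

$$N-\sum_am_an_a=\frac{2N}3-\sum_a\Big(m_a-\frac m3\Big)\Big(n_a-\frac n3\Big)=\frac{2N}{3}+O(z^2).$$

They contain $t-e$ presences, where $t$ is the total of the table.

The number $\bar\theta$ lies in a fixed compact subinterval of $(0,1)$. Since $\psi$ is bounded and satisfies I2, uniformly for $\theta\in[0,1]$,

$$\psi(\theta)=\psi(\bar\theta)+\psi'(\bar\theta)(\theta-\bar\theta)+O\big((\theta-\bar\theta)^2\big).$$

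The impurity of the off-diagonal blocks is consequently $I_0+O(e+z^2)$, where

$$I_0=\frac{2N}3\big(\psi(\bar\theta)-\bar\theta\psi'(\bar\theta)\big)+t\,\psi'(\bar\theta)$$

does not depend on the tabulation. The same calculation for $S^\circ$, where $e=0$ and $z=c$, gives $I(S^\circ)=I_0+O(c^2)$.

The function $\psi(\theta)/\theta$ is decreasing. By Lemma 9, the diagonal blocks of $S$ therefore have impurity at least $e\sqrt\nu\,\psi(1/\sqrt\nu)$. From $I(S)\le I(S^\circ)$ we conclude that, for a constant $K$,

$$e\sqrt\nu\,\psi(1/\sqrt\nu)\le K(re+c^2).$$

With $K_0=56K$, condition (7) gives $e\le c^2/55$. □

### 6.2 Computational complexity of TDV with a price per group

Given a partition of the columns, let $T_i$ be the set of groups in which taxon $i$ occurs. Let $t_{ik}$ be its number of occurrences in group $k$, and let $z_i$ be the total size of the groups outside $T_i$. Then

$$\mathrm{DiffVal}_i=\frac1{|T_i|}\sum_{k\in T_i}\frac{t_{ik}}{n_k}\cdot\frac{z_i}{n-n_k}\in[0,1],$$

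and TDV is the mean of these values over the taxa.

*Proof of Proposition 3.* We reduce from the three-terminal cut problem, which is NP-hard (Dahlhaus et al., 1994). Given a graph with three terminal vertices, it asks for a partition of the vertices into three parts, one terminal in each, that cuts the fewest edges. Let the graph have $v$ other vertices and $c\ge1$ edges, and put $H=\lceil2c/\lambda\rceil\ge72c$.

The columns are the $v$ other vertices and three disjoint sets $Q_0,Q_1,Q_2$, each of size $\nu\ge2v$ and each containing one terminal. For each $a$ there are $H$ *anchor* rows, present exactly on $Q_a$. For each edge and each $a$ there is one row, present at the two ends of the edge and on both sets $Q_b$ with $b\ne a$.

Call a partition *proper* if it has three groups, each containing one whole set $Q_a$. In a proper partition, an anchor row has value $1-O(v/\nu)$. The row for an edge and an index $a$ has value 0 if an end of the edge lies in the group of $Q_a$, and value $1/2+O(v/\nu)$ otherwise. For a sufficiently large polynomial $\nu$, the sum of the values differs by less than $1/4$ from

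$$3H+c-\tfrac12(\text{number of cut edges}).$$

So a best proper partition gives a minimum cut. Moreover, every proper partition has total value greater than $3H$, and TDV greater than $1-\lambda/2$. It remains to exclude the other partitions.

If $M\ge4$, the gain in TDV is less than the additional price.

If $M=2$, the three kinds of anchor rows have values summing to at most 2. Hence $\mathrm{TDV}<2/3+\lambda/2$, and the loss exceeds the price saved.

Finally, let $M=3$ and suppose the partition is not proper. If two sets $Q_a$ lie in one group, their anchor rows have value at most $1/2$. If some $Q_a$ meets all three groups, its anchor rows have value 0. If it meets exactly two, one of these has size at least $\nu/2$, while the group it avoids has size at most $5\nu/2$. One of the two ratios $z_i/(n-n_k)$ is then at most $5/6$, so the value is at most $11/12$. In every case the total value is at most $3H-H/12+3c<3H$. □
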